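# Exact Secure Rates for Source Encryption under Side-Channel Attacks That See the Ciphertext

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oohama and Santoso studied source encryption against an adversary that stores a rate-limited description of a noisy copy $Z$ of a memoryless key $K$. They maximized the leaked mutual information over all plaintext distributions, and gave the boundary $G$ of the one helper source coding region as the largest secure rate. Their adversary forms its description without the ciphertext. We let the description depend on the ciphertext, and maximize over compressed plaintexts of min-entropy rate at least $h$. For every finite $p_{KZ}$ and every positive storage rate, the threshold is $\min\{G,\,h+H(K|Z)\}$. Below it the leakage can be made exponentially small, and above it every cipher leaks linearly in the block length. Thus under their criterion, $h=0$, the storage limit no longer raises the secure rate. Under ordinary mutual information the threshold $G$ survives, provided $H(K|Z)>0$. We also find the exact thresholds when the key is held in independent modules whose probes are either isolated or connected. For isolated probes and rates below the key entropy, we determine the optimal leakage rate outside finitely many values of $h$.

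## I. Introduction

A device under side-channel attack sends its ciphertext over a public channel, so a probe attached to the device may read the ciphertext before deciding what to record. The framework of Oohama and Santoso [1], which builds on [2], [3], does not allow this. There the probe compresses its observation of the key first. We call such a probe *blind*.

The criterion of [1] is mutual information maximized over all plaintext distributions. That paper argues that the maximization is harmless. It gives the same rate region as [2], and it shows that zero ordinary mutual information forces zero maximum mutual information.

In this paper we determine how far these conclusions extend to probes that see the ciphertext. We use a family of criteria indexed by a lower bound $h$ on the min-entropy rate of the compressed plaintext. For one probe the secure rate is $\min\{G,h+H(K|Z)\}$. In particular, when $0<H(K|Z)<G$, there are sources and ciphers with exponentially small ordinary mutual information at rates where every cipher has linear maximum mutual information.

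We then ask how much is recovered by keeping the key in $L$ independent modules. For identical modules and $h=0$, the secure rate per key symbol is
$$
G-\frac{G-H(K|Z)}{L}\qquad\text{or}\qquad \min\Big\{G,\;H(K)-\frac{I(K;Z)}{L}\Big\},
$$
according as the probes can or cannot communicate. Here $G$ and the entropies refer to one module.

It is well known that leakage computed from both a key and a ciphertext defeats indistinguishability [7]. Halevi and Lin [8] treated such *after-the-fact* leakage for public-key encryption, through high-entropy plaintexts and through split keys. We borrow both ideas. Their entropic notion lets the adversary learn about as many plaintext bits as it stores, whereas we require the total leakage to vanish. Russell and Wang [9] and Dodis and Smith [10] showed that plaintext min-entropy can replace key length under a weaker secrecy notion. Our term $h+H(K|Z)$ is the analogue of their tradeoff. To our knowledge, the thresholds above have not been determined before, even for one probe.

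The main difficulty is the direct part. A probe that knows the ciphertext has to test only an exponentially small set of pad values, and there are too many attacks for a direct union bound. We replace each attack by a small two-level sample of observations. This combines the flat-source argument of Chor and Goldreich [11] with soft covering [12]. Our ciphers are obtained by random coding and are not explicit.

## II. Problem Formulation

### A. Preliminaries

All alphabets are finite, logarithms are natural, $[t]^+=\max\{t,0\}$, and $H_{\rm b}$ is the binary entropy. Plaintext symbols lie in a field $\mathcal X$ of size $q$, with operations $\oplus$ and $\ominus$.

Let $(K_i,Z_i)$, $1\le i\le L$, be independent pairs, and put $K=(K_1,\dots,K_L)$ and $Z=(Z_1,\dots,Z_L)$. The sequence $(K^n,Z^n)$ consists of $n$ independent copies and is independent of the plaintext. Module $i$ holds $K_i^n$. Probe $i$ observes $Z_i^n$ and has storage rate $R_i>0$. The setting of [1] has $L=1$. Set
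$$
H_i=H(K_i|Z_i),\qquad I_i=I(K_i;Z_i),
$$
$$
G_i=\min\{H(K_i|U):\ U\leftrightarrow Z_i\leftrightarrow K_i,\ I(U;Z_i)\le R_i\},\qquad G=\sum_iG_i .
$$
Then $H_i\le G_i\le H(K_i)$ and $G_i\ge H(K_i)-R_i$.

**Property 1.** Fix $i$ and $\gamma>0$, and consider maps $\varphi$ on $\mathcal Z_i^n$ with at most $e^{nR_i}$ values.

a) For some sequence of such maps, $\varphi(Z_i^n)$ determines a list of at most $e^{n(G_i+\gamma)}$ sequences that contains $K_i^n$ with probability tending to one.

b) There is $\kappa>0$ such that, for all large $n$ and all such maps,
$$
\Pr\{p(K_i^n|\varphi(Z_i^n))>e^{-n(G_i-\gamma)}\}\le e^{-n\kappa}.
$$

Part a) is the direct theorem for one helper source coding [4], [5]. We call $\varphi(Z_i^n)$ in a) the *helper message*.

For b), we may assume $G_i>\gamma$. The event places $K_i^n$ in a list of size at most $e^{n(G_i-\gamma)}$. Random binning at rate $G_i-\gamma/2$ then gives a one helper code whose probability of correct decoding is at least half the probability of the event. By [6], that probability is exponentially small, uniformly over codes, at any rate pair outside the one helper region.

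### B. Basic System Description

*Ciphers.* As in [1], a cipher has a surjective source encoder $\phi:\mathcal X^n\to\mathcal S:=\mathcal X^m$ and a decoding set $\mathcal D$ on which $\phi$ is a bijection. The ciphertext is $C=\Phi(K^n,X^n)\in\mathcal S$. For every key $k$, the decoder $\Psi(k,\cdot)$ recovers exactly the plaintexts in $\mathcal D$. Put $Q=q^m=|\mathcal D|$. A sequence of ciphers has rate $R\in(0,\log q]$ if $\frac1n\log Q\to R$.

*Attacks.* We consider two classes.

1. *Isolated probes.* Probe $i$ stores a function $M_i$ of $(Z_i^n,C)$ with at most $e^{nR_i}$ values. The record is $M=(M_1,\dots,M_L)$.
2. *Connected probes.* The probes write symbols on a common board, in any number of rounds with a fixed schedule. Each symbol is a function of the writer's observation, of $C$, and of the earlier symbols. The product of the alphabet sizes used by probe $i$ is at most $e^{nR_i}$. The record $M$ is the final board.

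Every isolated attack is a connected attack, and the classes agree for $L=1$. Random coins do not help the probes, since we may condition on them.

### C. Security Criterion and Problem Set Up

**Definition 1.** For $h\ge0$, let $\mathcal P(h)$ be the set of distributions of $\overline X^n$ for which $S=\phi(\overline X^n)$ satisfies $\max_sp_S(s)\le e^{-nh}$. For a given cipher and class of attacks, define
$$
\Delta^{(n)}(h)=\max_{\text{attacks}}\ \max_{p_{\overline X^n}\in\mathcal P(h)}I(\overline X^n;C,M).
$$

The attack is chosen after the cipher. With $h=0$, one probe and blind attacks, this is the criterion of [1].

To treat both classes together, put
$$
B_i=\begin{cases}H(K_i)&\text{for isolated probes},\\ G_i&\text{for connected probes},\end{cases}
\qquad B=\sum_iB_i,
$$
$$
\Gamma=\min_j\Big\{H_j+\sum_{i\ne j}B_i\Big\},\qquad R^*(h)=\min\{G,\;h+\Gamma\}.
$$
The quantity $\Gamma$ is the entropy rate of the key as seen by the best-informed probe, after it has heard any helper messages available to it.

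## III. Direct Coding Theorem

### A. Coding Scheme and Security Analysis

Fix any source code $(\phi,\mathcal D)$. Choose a function $f$ from the key space to $\mathcal S$ uniformly at random, make it public, and encrypt by
$$
C=f(K^n)\oplus\phi(X^n).
$$
The decoder subtracts $f(K^n)$, so the error probability is that of the source code. Moreover $I(\overline X^n;C,M)=I(S;C,M)$.

A sub-probability vector $W$ on the key space has total mass $|W|\le1$. For such a $W$, a set $T\subseteq\mathcal S$ of size $J$, and $\Lambda\ge1$, define
$$
g_T(W)=\frac1J\sum_{y\in T}\min\{Q\,W(f^{-1}(y)),\ \Lambda\}.
$$
This function is concave and nondecreasing in $W$.

**Lemma 1.** Let $(W_u)_{u\in\mathcal U}$ be a fixed finite family of sub-probability vectors with average $\overline W$. Suppose that $W_u(k)\le1/N$ and $\overline W(k)\le1/N'$ for all $u,k$. Let $\epsilon>0$ and $\Lambda=1+Q/(\epsilon N)$. Then, for each $T$,
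$$
\Pr_f\Big\{\frac1{|\mathcal U|}\sum_ug_T(W_u)<|\overline W|-2\epsilon\Big\}\le\exp\Big(-\frac{\epsilon^2JN'}{2Q}\Big).
$$

The proof is in Appendix A.

**Lemma 2.** Let $S\in\mathcal S$ and $Y$ have joint distribution $P$. Suppose that for some distribution $V$, some $\Lambda\ge1$ and some $\epsilon\le1/2$,
$$
\sum_{s,y}p_S(s)\min\{P(y|s),\Lambda V(y)\}\ge1-\epsilon .
$$
Then $I(S;Y)\le\log\Lambda+2H_{\rm b}(\epsilon)+\epsilon\log Q$.

*Proof.* Write the summand as $(1-\epsilon')P_0(s,y)$, where $P_0$ is a distribution and $\epsilon'\le\epsilon$. Then $P$ is a mixture in which $P_0$ has weight $1-\epsilon'$. Conditioning on the mixture component gives
$$
\begin{aligned}
I(S;Y)&\le H_{\rm b}(\epsilon')+(1-\epsilon')D(P_0\|p_S\times V)+\epsilon'\log Q\\
&\le H_{\rm b}(\epsilon')+(1-\epsilon')\log\frac{\Lambda}{1-\epsilon'}+\epsilon'\log Q .
\end{aligned}
$$
Finally, $-(1-\epsilon')\log(1-\epsilon')\le H_{\rm b}(\epsilon')\le H_{\rm b}(\epsilon)$. ∎

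These lemmas give the main estimate, which is proved in Appendix B.

**Proposition 1.** For either class of attacks, let $h\ge0$, $R<B$ and $R<h+\Gamma$. For every sufficiently small $\gamma>0$ there is $\kappa>0$ such that, with probability tending to one over $f$,
$$
\Delta^{(n)}(h)\le\log\big(1+Q\,e^{-n(G-(2L+1)\gamma)}\big)+e^{-n\kappa}.
$$
The assertion is vacuous if $\mathcal P(h)$ is empty.

### B. Several Definitions

The next quantities describe the leakage to isolated probes. Order the modules so that $I_1\ge\dots\ge I_L$. Put
$$
h_0=R,\qquad h_j=R-H(K)+I_j\quad(1\le j\le L).
$$
For $0\le j\le L$, put
$$
r_j=\sum_{i\le j}H(K_i)+\sum_{i>j}G_i,\qquad \ell_j=\sum_{i\le j}R_i+[R-r_j]^+ .
$$
As Section IV shows, probe $j$ can decrypt a suitable plaintext of entropy rate below $h_j$ on its own. The quantity $\ell_j$ is the leakage when the first $j$ probes record plaintext information and the others record helper messages, up to a cap given by the plaintext entropy.

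### C. Sufficient Condition for Secure Transmission

**Theorem 1.** Fix any sequence of source codes of rate $R$.

a) For either class of attacks, if $0\le h<R<R^*(h)$, there are pads $f$ for which $\Delta^{(n)}(h)$ vanishes exponentially.

b) For isolated probes and $R<H(K)$, there is one sequence of pads such that, for every $h\in[0,R)$,
$$
\limsup_{n\to\infty}\frac1n\Delta^{(n)}(h)\le\max_{j:\,h_j\ge h}\min\{h_j,\ell_j\}.
$$

Part a) follows from Proposition 1, because $R<G\le B$. Part b) is proved in Appendix C.

**Remark 1.** We do not use the direct theorem of [1]. The averaging over affine maps in [2], on which it rests, treats one attack at a time. The comparison with blind probes can instead be checked from Theorem 1.

Let $L=1$, $H(K|Z)>0$ and $R<G$, and apply a) with $h$ close to $R$. For a blind probe and uniform $S$, the leakage equals $\log Q-H(f(K^n)|M)$. This quantity bounds the leakage for every plaintext distribution, so $G$ is indeed attainable against blind probes.

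The condition $H(K|Z)>0$, which [1] omits, is needed here. Without it, a blind probe can store a one-bit hash of $\Phi(K^n,x_0)$. For a suitable hash, this distinguishes two given plaintexts $x_0,x_1\in\mathcal D$ with constant advantage.

## IV. Strong Converse Theorem

The attacks draw the plaintext from a random subset of $\mathcal D$. If this subset is sparse enough, a probe can decrypt $C$ under all plausible keys and find only one candidate in it.

**Theorem 2.** Let $0\le h<R$. Every sequence of ciphers of rate $R$ satisfies, for either class of attacks,
$$
\liminf_{n\to\infty}\frac1n\Delta^{(n)}(h)\ge\max_{j:\,h_j>h}\min\{h_j,\ell_j\}. \tag{1}
$$
For connected probes, if $R>h+\Gamma$ and $j$ attains the minimum defining $\Gamma$, then also
$$
\liminf_{n\to\infty}\frac1n\Delta^{(n)}(h)\ge\min\{R-\Gamma,\;R_j\}. \tag{2}
$$

The proof is in Appendix D. It uses only correct decryption on $\mathcal D$. It therefore also covers randomized encryption and longer ciphertexts, with $R$ read as the rate of $\mathcal D$.

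If $R>G$, then $\ell_0>0$. For isolated probes, $R>h+\Gamma$ means $h_1>h$, and $\ell_1\ge R_1>0$. Theorems 1 and 2 thus combine as follows.

**Theorem 3.** Let $0\le h<R\le\log q$.

a) For either class of attacks, exponentially small leakage is achievable if $R<R^*(h)$. If $R>R^*(h)$, every sequence of ciphers has $\liminf\frac1n\Delta^{(n)}(h)>0$.

b) For isolated probes, $R<H(K)$ and $h\notin\{h_1,\dots,h_L\}$, the optimal leakage rate is
$$
\max_{j:\,h_j>h}\min\{h_j,\ell_j\}.
$$

For one probe, the rate in b) is
$$
\begin{cases}
[R-G]^+,& h>R-H(K|Z),\\
\min\{R-H(K|Z),\,R_1\},& h<R-H(K|Z).
\end{cases}
$$
When $H(K|Z)<R<G$, it jumps from zero to a positive value as $h$ falls through $R-H(K|Z)$.

We now return to a memoryless source $X$. Call it *transmissible* under a criterion if some sequence of ciphers has vanishing error probability and vanishing worst-case leakage.

**Corollary 1.** Let $0<H(X)<\log q$, and fix either class of attacks.

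a) Under $\Delta^{(n)}(0)$, the source is transmissible if $H(X)<\min\{G,\Gamma\}$, and only if $H(X)\le\min\{G,\Gamma\}$.

b) Suppose $\Gamma>0$. Under the ordinary mutual information $I(X^n;C,M)$, the source is transmissible, with exponentially small leakage, if $H(X)<G$. It is transmissible only if $H(X)\le G$.

The proof is in Appendix E.

**Remark 2.** For a source of full support, $I(X^n;C,M)=0$ still forces zero leakage for every plaintext distribution, as in [1, Proposition 1]. This implication has no approximate version here. If $0<\Gamma<H(X)<G$, the ciphers in Corollary 1 b) have exponentially small ordinary leakage, while Theorem 2 makes their maximum leakage linear in $n$.

**Remark 3.** Take uniform key bits, a binary symmetric side channel with crossover probability $0.01$, and half a bit of storage per key bit. The thresholds, in bits per key bit, are as follows.

| Probes | Ordinary criterion | Criterion of [1] |
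|---|---|---|
| One, blind | 0.523 | 0.523 |
| One, sees $C$ | 0.523 | 0.081 |
| Two connected, see $C$ | 0.523 | 0.302 |
| Two isolated, see $C$ | 0.523 | 0.523 |

## Appendix

### A. Proof of Lemma 1

Let $F$ denote the average of $g_T(W_u)$ over $u$.

*Mean.* For fixed $u$ and $y$, the variable $Y=QW_u(f^{-1}(y))$ has mean $|W_u|\le1$ and variance at most $Q/N$. Since
$$
[Y-\Lambda]^+\le\frac{(Y-\mathrm EY)^2}{\Lambda-1},
$$
we have $\mathrm E\min\{Y,\Lambda\}\ge|W_u|-\epsilon$. Hence $\mathrm EF\ge|\overline W|-\epsilon$.

*Lower tail.* Deleting a key $k$ from all the $W_u$ makes $F$ independent of $f(k)$. It lowers $F$ by an amount between $0$ and $c_k\mathbf 1\{f(k)\in T\}$, where $c_k=Q\overline W(k)/J$.

Reveal the values $f(k)$ one at a time. Given the past, the Doob martingale difference for $k$ therefore has the form $\xi_k-\mathrm E\xi_k$, with $0\le\xi_k\le c_k\mathbf 1\{f(k)\in T\}$. For $\lambda>0$, conditionally on the past,
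$$
\mathrm Ee^{-\lambda(\xi_k-\mathrm E\xi_k)}\overset{(a)}{\le}\exp\Big(\frac{\lambda^2}{2}\mathrm E\xi_k^2\Big)\le\exp\Big(\frac{\lambda^2Jc_k^2}{2Q}\Big).
$$
Step (a) uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Also
$$
\sum_k\frac{Jc_k^2}{Q}=\frac QJ\sum_k\overline W(k)^2\le\frac{Q}{JN'} .
$$
The Chernoff bound gives $\Pr\{F<\mathrm EF-\epsilon\}\le\exp(-\epsilon^2JN'/(2Q))$. ∎

### B. Proof of Proposition 1

We may assume that every symbol of each $Z_i$ has positive probability. Choose $\gamma>0$ with
$$
(2L+2)\gamma<\min\{B-R,\ h+\Gamma-R\}. \tag{3}
$$
Put
$$
J=\lfloor e^{nh}\rfloor,\quad \epsilon=e^{-n\gamma},\quad N=e^{n(G-2L\gamma)},\quad N'=e^{n(B-2L\gamma)},\quad \Lambda=1+\frac{Q}{\epsilon N},
$$
$$
s_i=\lceil e^{n(B_i-G_i)}\rceil,\qquad t_i=\lceil e^{n(G_i-H_i)}\rceil .
$$
For connected probes, $s_i=1$.

*Step 1: one pad for all small arrays.* An *array* is a collection of sequences $z_i(u,v)\in\mathcal Z_i^n$, indexed by $i\le L$, $u\le s_i$ and $v\le t_i$. It defines
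$$
\widehat W_{i,u}=\frac1{t_i}\sum_vp^n_{K_i|Z_i}(\cdot\,|z_i(u,v)),\qquad \widehat W_i=\frac1{s_i}\sum_u\widehat W_{i,u}.
$$
Let $W_{i,u}(k)=\widehat W_{i,u}(k)$ if
$$
\widehat W_{i,u}(k)\le e^{-n(G_i-2\gamma)}\quad\text{and}\quad\widehat W_i(k)\le e^{-n(B_i-2\gamma)}, \tag{4}
$$
and let $W_{i,u}(k)=0$ otherwise. Let $\overline W_i$ be the average of $W_{i,u}$ over $u$.

For $\mathbf u=(u_1,\dots,u_L)$, put $W_{\mathbf u}=\bigotimes_iW_{i,u_i}$. This family has average $\bigotimes_i\overline W_i$ and satisfies the hypotheses of Lemma 1.

There are at most $Q^J$ sets $T$ of size $J$. Since $s_it_i\le4e^{n(B_i-H_i)}$ and $\max_i(B_i-H_i)=B-\Gamma$, the logarithm of the number of arrays is at most $e^{n(B-\Gamma)+o(n)}$. The exponent in Lemma 1 is
$$
\frac{\epsilon^2JN'}{2Q}=J\,e^{n(B-R-(2L+2)\gamma)+o(n)}.
$$
By (3), it is exponentially larger than both $J\log Q$ and $e^{n(B-\Gamma)}$. A union bound shows that, with probability tending to one, $f$ satisfies
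$$
\frac{1}{s_1\cdots s_L}\sum_{\mathbf u}g_T(W_{\mathbf u})\ge1-\sum_i(1-|\overline W_i|)-2\epsilon \tag{5}
$$
for every array and every $T$ of size $J$. Fix such an $f$.

*Step 2: sampling an attack.* Fix an attack and a ciphertext value $c$. Run the attack with this fixed $c$ on $Z^n\sim p_Z^n$.

The observations that produce a given record $a$ form a rectangle $A_{c,a}=A_1\times\dots\times A_L$, because each written symbol constrains only its writer's observation. Let $A$ be the random rectangle containing $Z^n$. The conditional distribution of the key given $Z^n\in A$ is the product
$$
P_A=\bigotimes_ip(\cdot\,|A_i).
$$

Once the other observations are fixed, the record is a function of $Z_i^n$ with at most $e^{nR_i}$ values, and its level sets are the sides $A_i$. The other observations are independent of $(K_i^n,Z_i^n)$. Property 1 b) and the Chernoff bound therefore give $\kappa_1>0$, independent of the attack and of $c$, such that
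$$
\begin{aligned}
p(K_i^n|A_i)&\le e^{-n(G_i-\gamma)},\\
p(K_i^n|Z_i^n)&\le e^{-n(H_i-\gamma)},\\
p(K_i^n)&\le e^{-n(H(K_i)-\gamma)}
\end{aligned}\tag{6}
$$
all hold outside an event of probability $e^{-n\kappa_1}$, for large $n$.

We now draw a random array in two stages.

- For connected probes, draw one rectangle distributed as $A$, and call its sides $A_{i,1}$. For isolated probes the sides of $A$ are independent, and we draw $s_i$ copies $A_{i,u}$ of each side, all independently.
- Given these sides, draw the $z_i(u,v)$ independently from $p^n_{Z_i}$ conditioned on $A_{i,u}$.

In both cases, for each $\mathbf u$, the rectangle $A_{\mathbf u}=\prod_iA_{i,u_i}$ is distributed as $A$. Given the sides, the mean of $\bigotimes_i\widehat W_{i,u_i}$ is $P_{A_{\mathbf u}}$. Hence, for each $T$ of size $J$,
$$
\mathrm E\,g_T(P_A)\overset{(a)}{\ge}\mathrm E\,\frac1{s_1\cdots s_L}\sum_{\mathbf u}g_T(W_{\mathbf u})\overset{(b)}{\ge}1-\sum_i\mathrm E(1-|\overline W_i|)-2\epsilon. \tag{7}
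$$
Step (a) uses the concavity and monotonicity of $g_T$. Step (b) is (5).

*Step 3: the discarded mass.* Fix $i$, and draw $\widetilde K$ from $p^n_{K_i|Z_i}(\cdot\,|z_i(1,1))$. By symmetry, $\mathrm E(1-|\overline W_i|)$ is the probability that (4) fails for $u=1$ and $k=\widetilde K$.

The triple $(A_{i,1},z_i(1,1),\widetilde K)$ is distributed as $(A_i,Z_i^n,K_i^n)$. Condition on a value of this triple that satisfies (6). The other samples in row $u=1$ have distribution $p^n_{Z_i}(\cdot\,|A_{i,1})$, so
$$
\mathrm E\,\widehat W_{i,1}(\widetilde K)\le\frac{p(\widetilde K|z_i(1,1))}{t_i}+p(\widetilde K|A_{i,1})\le2e^{-n(G_i-\gamma)}.
$$
Other rows exist only for isolated probes, where $B_i=H(K_i)$. Their samples are independent of the triple and have distribution $p^n_{Z_i}$. Thus
$$
\mathrm E\,\widehat W_i(\widetilde K)\le\frac{2e^{-n(G_i-\gamma)}}{s_i}+\mathbf 1\{s_i>1\}\,p(\widetilde K)\le3e^{-n(B_i-\gamma)}.
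$$
By Markov's inequality, $\mathrm E(1-|\overline W_i|)\le e^{-n\kappa_1}+5\epsilon$. Substituting in (7) gives
$$
\mathrm E\,g_T(P_A)\ge1-\delta_n,\qquad \delta_n=Le^{-n\kappa_1}+(5L+2)\epsilon, \tag{8}
$$
for every attack, every $c$, and every $T$ of size $J$.

*Step 4: leakage.* Define the distribution $V(c,a)=Q^{-1}p_Z^n(A_{c,a})$, which does not depend on the plaintext distribution. In the actual system,
$$
P(c,a|s)=V(c,a)\cdot Q\,P_{A_{c,a}}(f^{-1}(c\ominus s)).
$$
If $S$ is uniform on a set $T$ of size $J$, then (8) gives
$$
\sum_{s,c,a}p_S(s)\min\{P(c,a|s),\Lambda V(c,a)\}=\sum_{c,a}V(c,a)\,g_{c\ominus T}(P_{A_{c,a}})\ge1-\delta_n .
$$
The left side is linear in $p_S$. Every distribution with largest probability at most $1/J$ is a mixture of uniform distributions on sets of size $J$. So the bound holds throughout $\mathcal P(h)$. Lemma 2 completes the proof. ∎

### C. Proof of Theorem 1 b)

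Put $h_{L+1}=R-H(K)<0$, and fix $\xi>0$ with $h_{L+1}+2\xi<0$.

For $0\le j\le L$, consider the system in which $Z_1,\dots,Z_j$ are replaced by constants. Its parameters $B$, $G$ and $\Gamma$ are $H(K)$, $r_j$ and $R-h_{j+1}$, respectively. Apply Proposition 1 to these $L+1$ systems, each with min-entropy rate $[h_{j+1}+\xi]^+$ and small $\gamma$.

We obtain one $f$ with the following property. For every $j$, every isolated attack, and every $p_S$ with $\max_sp_S(s)\le e^{-n(h_{j+1}+\xi)}$,
$$
\begin{aligned}
I(S;C,M)&\le n\sum_{i\le j}R_i+I(S;C,M_{j+1},\dots,M_L)\\
&\le n(\ell_j+\xi)+o(n).
\end{aligned}\tag{9}
$$

Now take any distribution in $\mathcal P(h)$. Say that $s$ has *level* $j$ if
$$
h_{j+1}+2\xi<-\tfrac1n\log p_S(s)\le h_j+2\xi,
$$
where the upper bound is dropped for $j=0$. Revealing the level costs at most $\log(L+1)$. Levels of probability below $e^{-n\xi}$ contribute $o(1)$.

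Conditioned on any other level $j$, the hypothesis of (9) holds, and the entropy of $S$ is at most $n(h_j+2\xi)+o(n)$. Level $j$ is empty unless $h_j+2\xi\ge h$. Therefore
$$
\frac1n\Delta^{(n)}(h)\le\max_{j:\,h_j+2\xi\ge h}\min\{h_j,\ell_j\}+2\xi+o(1).
$$
The choice of $f$ did not involve $h$. Letting $\xi$ tend to zero sufficiently slowly with $n$ proves the claim. ∎

### D. Proof of Theorem 2

Fix $h'\in[h,R)$ and a small $\gamma>0$. Let $T$ be a uniformly random subset of $\mathcal D$ of size $J=\lceil e^{nh'}\rceil$, and let $\overline X^n$ be uniform on $T$. For every $T$, this distribution belongs to $\mathcal P(h)$. Let $b_1,\dots,b_L$ be independent random functions on $\mathcal D$, where $b_i$ has $\lfloor e^{nR_i}\rfloor$ equally likely values. The probes know $T$ and $b=(b_1,\dots,b_L)$.

A *key list of rate $r$* is a set $\mathcal L$ of at most $e^{n(r+\gamma)}$ keys that is determined by $Z^n$ and contains $K^n$ with probability tending to one. Its *candidates* are the elements of
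$$
T\cap\{\Psi(k,C):k\in\mathcal L\}.
$$
They include $\overline X^n$ with probability tending to one.

Given $(\overline X^n,K^n,Z^n,C)$, any other element of $\mathcal D$ lies in $T$ with probability at most $J/Q$. The expected number of wrong candidates is therefore at most
$$
J\min\{1,\ e^{n(r+\gamma)}/Q\}. \tag{10}
$$
In particular, a probe holding a key list of rate $r<R-h'-\gamma$ recovers $\overline X^n$ with probability tending to one.

*Proof of (1).* Fix $j$ with $h_j>h$, and take $h'\in(h,h_j)$.

Each probe $i\le j$ forms a key list from the sequences conditionally typical with $Z_i^n$ in module $i$ and the typical sequences in the other modules. This list has rate $H(K)-I_i=R-h_i$. Since $h'<h_j\le h_i$, the probe recovers $\overline X^n$ when $\gamma$ is small. It stores the value of $b_i$ at its estimate. Each probe $i>j$ stores its helper message.

The helper messages, together with the typical sets of the first $j$ modules, give a key list of rate $r_j$. Let $\nu$ count the wrong candidates for this list that agree with $\overline X^n$ under $b_1,\dots,b_j$. By (10) and the independence of the $b_i$,
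$$
\mathrm E\nu\le e^{n(h'-\ell_j+\gamma)+o(n)}.
$$
With probability tending to one, $(C,M,T,b)$ determines a set of size $1+\nu$ that contains $\overline X^n$. Hence
$$
\begin{aligned}
I(\overline X^n;C,M\,|\,T,b)&\overset{(a)}{\ge}\log J-\log(1+\mathrm E\nu)-o(n)\\
&\ge n\min\{h',\ell_j\}-n\gamma-o(n).
\end{aligned}\tag{11}
$$
Step (a) follows from the list form of Fano's inequality and Jensen's inequality. Some realization of $(T,b)$ attains at least this average. Letting $\gamma\downarrow0$ and $h'\uparrow h_j$ gives (1).

*Proof of (2).* Take $h'\in(h,R-\Gamma)$. All probes other than $j$ write their helper messages. Probe $j$ then has a key list of rate $H_j+\sum_{i\ne j}G_i=\Gamma$. It recovers $\overline X^n$ and writes the value of $b_j$ at its estimate.

The expected number of other elements of $T$ with the same value of $b_j$ is at most $J/\lfloor e^{nR_j}\rfloor$. The calculation in (11) gives leakage at least $n\min\{h',R_j\}-o(n)$. Let $h'\uparrow R-\Gamma$. ∎

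### E. Proof of Corollary 1

a) For sufficiency, choose $R$ slightly above $H(X)$ and apply Theorem 1 a) with $h=0$. For necessity, vanishing error requires $\liminf\frac1n\log Q\ge H(X)$. Apply Theorem 2 along a subsequence on which the rate converges.

b) If $H(X)<G$ and $\Gamma>0$, choose $h$ and $R$ with
$$
0<h<H(X)<R<\min\{G,\ h+\Gamma,\ \log q\}.
$$
Take a source code of rate $R$ whose decoding set contains a weakly typical set with a sufficiently small fixed tolerance. The complement of that set has exponentially small probability $\eta_n$. Conditioned on that set, the source belongs to $\mathcal P(h)$. Thus
$$
I(X^n;C,M)\le H_{\rm b}(\eta_n)+\eta_n\,n\log q+\Delta^{(n)}(h),
$$
which is exponentially small by Theorem 1 a).

Conversely, let every probe store its helper message. For any reliable cipher and any $\gamma>0$, Fano's inequality gives
$$
H(X^n|C,M)\le H(K^n|M)+H(X^n|C,K^n)\le n(G+\gamma)+o(n).
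$$
Vanishing leakage therefore requires $H(X)\le G$. ∎
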